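# A SHORT PROOF OF CONSISTENCY FOR DENSITY ESTIMATION WITH A MINIMAL SPANNING TREE WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the kernel density estimator of Chaudhuri, Chaudhuri and Murthy, whose window is computed from the length of the minimal spanning tree of the sample. For bounded densities on bounded sets in dimension $q\ge2$, they showed under four auxiliary assumptions that it is asymptotically unbiased and consistent at continuity points. A short, elementary proof is given here which needs none of the four assumptions and no limit theorem for spanning trees. It gives mean square convergence at every continuity point of any bounded density with finite first moment, for $q\ge2$ and any bounded non-negative kernel that is non-increasing along rays from the origin. An example shows that the moment condition cannot be replaced by the condition $|\mathbf x|f(\mathbf x)\to0$ suggested in the original paper.

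Probability density estimation  Kernel method  Random window  Minimal spanning tree  Asymptotic unbiasedness  Mean square consistency

## 1. INTRODUCTION

This paper is about the convergence of a kernel density estimate whose window is computed from the same data as the estimate itself.

For a non-random window $h_n$ in $\mathcal R^q$, the basic results are those of Parzen [1] and Cacoullos [2], who require $h_n\to0$ and $nh_n^q\to\infty$. Windows depending on the data were studied by Wagner [3] and by Devroye and Penrod [4], and convergence uniformly over a range of windows by Einmahl and Mason [5]. Convergence in probability or with probability one does not, however, give convergence of the mean and variance, since the estimate may be very large when the window happens to be small.

Chaudhuri, Chaudhuri and Murthy [6] proposed the window $h_n=(l_n/n)^{1/q}$, where $l_n$ is the length of the minimal spanning tree (MST) of the data. Their main result, Theorems 1–3 of [6], is that the bias and variance of the estimate tend to zero. The proof uses six lemmas, a construction based on Steele's limit theorem for $l_n$ [7], and four assumptions that are not verified. Two of these concern conditional distributions linking $h_n$ to one observation, one bounds the density of $h_n$, and one requires the cross terms of the variance to vanish in the limit.

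The closest later work is that of Sreevani and Murthy [8], who establish asymptotic unbiasedness of the MST based estimator at continuity points and also treat general kernels. Only the abstract of [8] was available to us, so we have not compared their proof with ours, and we claim no priority for the weaker hypotheses used below. Recently, Hyndman, Kandanaarachchi and Turner [9] studied a window based on a single edge of the MST and showed that heavy tails can prevent it from shrinking.

The contribution of the present paper is a short proof. We control the error for all windows that are not too small at once, so the dependence of $h_n$ on the data never has to be analysed. Very small windows are handled by one moment inequality, obtained by applying the arithmetic–geometric mean inequality to the edges of the tree.

Several of the devices are classical. Comparing a random window with nearby fixed ones is standard in the literature cited above. Summing variances along the perfect squares and filling the gaps by monotonicity comes from elementary proofs of the strong law of large numbers [10, 11]. Summing over all trees is the usual first moment method, and the nearest neighbour argument in Lemma 1 is that of Cover and Hart [12]. No result of these papers is assumed.

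The estimator is described in Section 2 and the main theorem is proved in Section 3. Densities on unbounded sets are considered in Section 4.

## 2. THE DENSITY ESTIMATION APPROACH

Let $q\ge2$, and let $\mathbf x_1,\mathbf x_2,\ldots$ be independent random vectors in $\mathcal R^q$ with common density $f$. For $n\ge2$, let $l_n$ be the least total Euclidean length of a tree with vertices $\mathbf x_1,\ldots,\mathbf x_n$. With probability one the points are distinct, so that $l_n>0$. The estimator is

$$
f_n(\mathbf x)=\frac1{nh_n^q}\sum_{i=1}^nK\Big(\frac{\mathbf x-\mathbf x_i}{h_n}\Big),\qquad h_n=\Big(\frac{l_n}{n}\Big)^{1/q}. \tag{1}
$$

We use the following conditions, in which $T$ and $\kappa$ are finite constants.

**(A)** $f(\mathbf y)\le T$ for all $\mathbf y$.

**(B)** $E|\mathbf x_1|<\infty$.

**(C)** $K$ is a Borel function with $0\le K\le\kappa$, $\int K=1$, and $K(s\mathbf u)\le K(\mathbf u)$ for all $s\ge1$ and all $\mathbf u$.

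In [6], $f$ is bounded and vanishes outside a compact set, and $K$ equals $2^{-q}$ on $[-1,1]^q$ and zero elsewhere. Thus (A), (B) and (C) all hold in that setting.

## 3. THEORETICAL STUDY

Three lemmas are stated first, with complete proofs in the Appendix. The theorems are then deduced from them. Condition (C) is in force throughout, and we write $\|Y\|=(EY^2)^{1/2}$.

### 3.1. *Notation and lemmas*

Fix $\mathbf x\in\mathcal R^q$ and put

$$
\bar f(h)=\int K(\mathbf u)f(\mathbf x-h\mathbf u)\,d\mathbf u ,\qquad h>0 .
$$

Under (A) we have $0\le\bar f\le T$. If in addition $f$ is continuous at $\mathbf x$, dominated convergence gives $\bar f(h)\to f(\mathbf x)$ as $h\to0$.

For a non-random $t>0$, let $h(t)=(t/n)^{1/q}$ be the window that a tree of length $t$ would give. Define

$$
S(t)=\sum_{i=1}^nK\Big(\frac{\mathbf x-\mathbf x_i}{h(t)}\Big),\qquad \mu(t)=E[S(t)]=t\,\bar f(h(t)),\qquad D(t)=S(t)-\mu(t).
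$$

Both $S(t)$ and $\mu(t)$ lie in $[0,\kappa n]$, so $|D(t)|\le\kappa n$. Evaluating these functions at $t=l_n$ and using $nh_n^q=l_n$, we obtain

$$
f_n(\mathbf x)-\bar f(h_n)=\frac{D(l_n)}{l_n}. \tag{2}
$$

*Lemma 1.* Under (B), $h_n\to0$ in probability.

*Lemma 2.* Under (A), there is a finite constant $M$, depending only on $q$ and $T$, such that for $m=n-1\ge1$,

$$
E\big[l_n^{-3m/2}\big]\le\big(M/\sqrt m\big)^m .
$$

*Lemma 3.* Assume (A) and put $c=6\sqrt{\kappa T}+3T$. For every $n$ and every integer $a\ge1$, there is a random variable $W\ge0$ with $\|W\|\le c/\sqrt a$ such that

$$
|D(t)|/t\le W\quad\text{simultaneously for all }t\ge a^2 .
$$

### 3.2. *Convergence in every dimension $q\ge2$*

*Theorem 1 (mean square convergence).* Under (A), (B) and (C), $E[f_n(\mathbf x)-f(\mathbf x)]^2\to0$ at every continuity point $\mathbf x$ of $f$.

*Proof.* Fix an integer $a\ge1$, and let $m=n-1\ge2$. If $l_n\ge a^2$, then $|D(l_n)|/l_n\le W$ by Lemma 3. If $l_n<a^2$, then $a^2/l_n>1$, and since $3m/4\ge1$,

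$$
\frac{|D(l_n)|}{l_n}\le\kappa n\,\frac{a^2}{l_n}\le\kappa n\Big(\frac{a^2}{l_n}\Big)^{3m/4}.
$$

In either case $|D(l_n)|/l_n$ is at most the sum of the two bounds. Hence, by (2) and Lemmas 2 and 3,

$$
\|f_n(\mathbf x)-\bar f(h_n)\|\le\frac c{\sqrt a}+\kappa n\Big(\frac{a^3M}{\sqrt m}\Big)^{m/2}. \tag{3}
$$

The last term is at most $\kappa n2^{-m}$ once $\sqrt m\ge4a^3M$. Letting $n\to\infty$ and then $a\to\infty$ gives

$$
\|f_n(\mathbf x)-\bar f(h_n)\|\to0 . \tag{4}
$$

By Lemma 1 and continuity at $\mathbf x$, $\bar f(h_n)\to f(\mathbf x)$ in probability. As $0\le\bar f\le T$, it follows that $\|\bar f(h_n)-f(\mathbf x)\|\to0$. Together with (4), this proves the theorem. □

*Theorem 2 (asymptotic unbiasedness and consistency).* Under (A), (B) and (C), at every continuity point $\mathbf x$ of $f$,

$$
E[f_n(\mathbf x)]\to f(\mathbf x)\qquad\text{and}\qquad E\big[f_n(\mathbf x)-E[f_n(\mathbf x)]\big]^2\to0 .
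$$

In particular, Theorems 1–3 of [6] hold, and Assumptions 1–4 of that paper may be deleted.

*Proof.* The mean square error in Theorem 1 is the sum of the squared bias and the variance, so both tend to zero. □

*Note.* The restriction $q\ge2$ is used only to make $M$ finite. The proof of (4) uses neither (B) nor continuity.

## 4. DENSITIES ON UNBOUNDED SETS

Theorem 2 applies to every non-degenerate Gaussian density with $q\ge2$, a case examined only experimentally in [6]. Section 6 of that paper asks whether the estimator remains consistent and asymptotically unbiased when bounded support is replaced by the condition $|\mathbf y|f(\mathbf y)\to0$ as $|\mathbf y|\to\infty$. The following example satisfies this condition and shows that the answer is no.

*Theorem 3.* Let $q\ge2$ and $f(\mathbf y)=b(1+|\mathbf y|)^{-q-1/2}$, where $b$ is the normalizing constant. Under (C), $E[f_n(\mathbf x)^2]\to0$ at every $\mathbf x$, although $f$ is bounded, continuous and everywhere positive.

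*Proof.* Integration in polar coordinates gives a constant $b'>0$ such that $P(|\mathbf x_1|>r)\ge b'r^{-1/2}$ for $r\ge1$. Therefore

$$
P\Big(\max_{i\le n}|\mathbf x_i|\le n^{3/2}\Big)\le\exp(-b'n^{1/4})\to0 .
$$

The MST contains a path from $\mathbf x_1$ to each $\mathbf x_i$, so $l_n\ge\max_{i\le n}|\mathbf x_i|-|\mathbf x_1|$. Hence $h_n\to\infty$ in probability. Since $\bar f(h)\le\min(T,\kappa h^{-q})$, we obtain $\|\bar f(h_n)\|\to0$, and (4) gives $\|f_n(\mathbf x)\|\to0$. □

## 5. DISCUSSIONS

The argument in [6] confines $h_n$, with high probability, between two non-random sequences whose ratio tends to one. This calls for the exact growth rate of $l_n$, and the auxiliary assumptions are then used to handle the dependence between window and data. Lemma 3 removes both steps, because it holds for all $t\ge a^2$ at once and $l_n$ may simply be substituted for $t$. Only two crude facts about the tree remain, namely Lemmas 1 and 2.

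Some estimate like Lemma 2 is needed, since the two classical conditions on the window do not imply asymptotic unbiasedness. To see this, take the kernel of [6] and a continuity point with $f(\mathbf x)>0$, and let $\rho$ be the distance from $\mathbf x$ to $\mathbf x_1$ in the maximum norm. Use the window $H_n=\rho$ if $\rho<1/n$, and $H_n=n^{-1/(2q)}$ otherwise. Then $H_n\to0$ and $nH_n^q\to\infty$ with probability one. Yet on the event $\rho<1/n$ the estimate is at least $1/(n2^q\rho^q)$, so its expectation is infinite for every $n$.

## 6. SUMMARY

For $q\ge2$, the kernel estimator with window $(l_n/n)^{1/q}$ converges in mean square at the continuity points of every bounded density with finite first moment, provided the kernel satisfies (C). This contains the theorem of Chaudhuri, Chaudhuri and Murthy without its four auxiliary assumptions. The proof consists of a nearest neighbour bound, a sum over trees and a sum of variances. Without the moment condition the estimator can converge to zero everywhere.

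## APPENDIX

### *Proof of Lemma 1*

Joining each $\mathbf x_i$, $2\le i\le n$, to the nearest of $\mathbf x_1,\ldots,\mathbf x_{i-1}$ gives a spanning tree. By symmetry, the edge added for $\mathbf x_i$ has length distributed as

$$
d_i=\min_{2\le j\le i}|\mathbf x_1-\mathbf x_j| .
$$

Hence $E[l_n]\le\sum_{i=2}^nE[d_i]$.

With probability one, $\mathbf x_1$ lies in the support of the distribution. Each ball around it then has positive probability and eventually receives another observation, so $d_i\to0$ with probability one. Also $d_i\le|\mathbf x_1-\mathbf x_2|$, which is integrable by (B). Thus $E[d_i]\to0$, and averaging over $i$ gives $E[h_n^q]=E[l_n]/n\to0$. □

### *Proof of Lemma 2*

For every $\mathbf y$,

$$
E|\mathbf x_1-\mathbf y|^{-3/2}\le M:=1+T\int_{|\mathbf u|\le1}|\mathbf u|^{-3/2}\,d\mathbf u ,
$$

and $M$ is finite because $q>3/2$. For a tree $\tau$ on the labels $1,\ldots,n$, put

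$$
w(\tau)=\prod_{\{i,j\}\in\tau}|\mathbf x_i-\mathbf x_j|^{-3/2}.
$$

If $i$ is a leaf of $\tau$, then $\mathbf x_i$ occurs in only one factor. Integrating over $\mathbf x_i$ replaces that factor by at most $M$ and leaves the product for a smaller tree. After $m$ such steps we have $E[w(\tau)]\le M^m$.

There are at most $m^m$ trees. Indeed, a tree rooted at $1$ is determined by the parents of the other $m$ vertices, and each of these has at most $m$ possible parents.

By the arithmetic–geometric mean inequality, the product of the $m$ edge lengths of the MST is at most $(l_n/m)^m$. Therefore

$$
(m/l_n)^{3m/2}\le w(\mathrm{MST})\le\sum_\tau w(\tau).
$$

Taking expectations gives $m^{3m/2}E[l_n^{-3m/2}]\le m^mM^m$, as required. □

### *Proof of Lemma 3*

By (C), $K((\mathbf x-\mathbf y)/h(t))$ is non-decreasing in $t$, and its integral over $\mathbf y$ is $t/n$. Thus $S$ is non-decreasing, and $f\le T$ gives

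$$
0\le\mu(t)-\mu(s)\le T(t-s)\qquad(0<s\le t). \tag{5}
$$

For fixed $t$, the terms of $S(t)$ are independent and lie in $[0,\kappa]$, so $E[D(t)^2]\le\kappa\mu(t)\le\kappa Tt$. Define $R\ge0$ by

$$
R^2=\sum_{j\ge a}\frac{D(j^2)^2}{j^4}.
$$

Then $E[R^2]\le\kappa T\sum_{j\ge a}j^{-2}\le2\kappa T/a$, and $|D(j^2)|\le j^2R$ for all $j\ge a$.

Given $t\ge a^2$, choose the integer $k\ge a$ with $k^2\le t<(k+1)^2$. The monotonicity of $S$ and (5) give

$$
D(k^2)-T(2k+1)\le D(t)\le D\big((k+1)^2\big)+T(2k+1).
$$

Hence

$$
\frac{|D(t)|}{t}\le\frac{(k+1)^2R+T(2k+1)}{k^2}\le4R+\frac{3T}{a}=:W .
$$

Finally, $\|W\|\le4\sqrt{2\kappa T/a}+3T/a\le c/\sqrt a$. □
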